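# Minimax Off-Policy Inference and Learning in Smooth Markov Decision Processes under Small Wasserstein Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline inference and learning in a discounted Markov decision process (MDP) whose transition laws may each shift by up to $\delta$ in 2-Wasserstein distance. States lie on the $d$-dimensional torus and actions are finite. The data and transition densities are positive and $\alpha$-Hölder with $\alpha>d+2$. We work in a neighborhood of any such MDP whose ties between actions are transversal, which is a generic condition, and we allow every $\delta$ below a constant depending on that MDP. Let $k+1\ge2$ be the largest number of simultaneously optimal actions. We show that the worst-case environment puts positive mass on the ties, so the density ratio behind efficient off-policy evaluation does not exist. The minimax error for the optimal robust value from $n$ transitions is of exact order $\sum_{j=0}^k\delta^jn^{-\alpha/(2\alpha+j)}$. An orthogonal estimator attains this rate and, after undersmoothing, gives valid Wald intervals. The minimax regret is $n^{-2\alpha/(2\alpha+d)}+\delta n^{-\alpha/(2\alpha+d)}$ up to logarithms. For fixed $\delta$ and $d\ge2$, even evaluating a given policy, namely one that is robustly optimal at the center of the neighborhood, has minimax error at least $n^{-\alpha/(2\alpha+d)}$ up to logarithms. Thus, for fixed $\delta$ and $k<d$, the optimal robust value can be estimated polynomially faster than it can be earned or than that policy can be evaluated.

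## 1 Introduction

A policy chosen from historical data is often deployed in an environment that has changed. Robust MDPs [12] account for this by scoring a policy in the worst of a set of environments. An analyst with a sample of transitions then has three questions. What does a given policy guarantee? What is the best guarantee available? How much of it can a learned policy secure?

Bennett, Kallus, Oprescu, Sun and Wang [2] answered the first question for shifts that reweight transition densities by a bounded factor. Under their regularity and rate conditions, the sharp bound can be estimated efficiently at the $\sqrt n$ rate even though the robust $Q$-function cannot. Their estimator corrects the $Q$-function using the density ratio between the worst-case visitation measure and the data.

Many shifts move the next state instead of reweighting it. Wasserstein balls are the standard model for such shifts, and it is natural to expect the same theory to hold for them when the dynamics are smooth, coverage is full and the radius is small.

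We show that it does not, and we find what replaces it. The optimal value function is a maximum over actions, so it has a convex kink wherever actions tie. An adversary who moves states downhill collects a set of positive volume into each kink. The worst-case environment therefore spends a positive fraction of its time on a set that the data never visit. On that set, decisions are also as hard as possible.

Our contributions follow. All hold in a neighborhood of a smooth, fully covered MDP with transversal ties (Assumptions 1 and 2), for radii $0<\delta\le\delta_0$, where $\delta_0$ does not depend on $n$. Let $k+1$ be the largest number of tied optimal actions in that MDP, and put
$$\rho_n(\delta)=\sum_{j=0}^k\delta^jn^{-\alpha/(2\alpha+j)},\qquad e_n=n^{-\alpha/(2\alpha+d)}.$$

1. We show that the worst-case visitation measure gives mass of order $\delta^j$ to the states where $j+1$ actions tie (Section 4).
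2. We prove that $\rho_n(\delta)$ is the minimax rate for the optimal robust value, uniformly in $\delta$, and we construct Wald intervals of nearly this length (Section 5). For $k\ge1$, the $\sqrt n$ rate is attainable if and only if $\delta=O(n^{-1/(4\alpha+2)})$.
3. For $k\ge1$, we prove that the minimax regret over stationary randomized policies is $e_n^2+\delta e_n$ up to logarithms (Sections 3 and 6).
4. For $k\ge1$, $d\ge2$ and fixed $\delta$, we prove that evaluating the robustly optimal policy of the central MDP has minimax error at least of order $e_n/\log^4n$ (Section 6). Up to logarithms, this is the error of estimating the entire $Q$-function.

### 1.1 Related Works

**Robust Off-Policy Evaluation and Wasserstein MDPs.** The closest work is [2], which builds on robust fitted $Q$-evaluation [4] and double reinforcement learning [13]. We use their plan of debiasing a plug-in value with the worst-case visitation measure. In their model that measure is assumed to have a bounded density ratio. Dynamic programming and Lipschitz regularity under Wasserstein ambiguity are studied in [17, 21]. Cheng et al. [7] give nonparametric $L^2$ error bounds for optimal robust $Q$-functions, including under $W_2$ balls. Their target is the whole function, whereas ours are scalar values and regret. The dual form of the Wasserstein problem is standard [3, 8], and its strong convexity at small radii was exploited in [19].

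**Optimal Values, Margins and Irregular Functionals.** Without shifts, inference on an optimal value is regular when ties have probability zero and can be irregular otherwise [10, 15, 16, 18]. Margin conditions also give fast regret rates [1, 11]. Here the nominal MDP satisfies the usual margin condition, and the adversary destroys it. The tendency of proximal maps to land on kinks is known in optimization as active-set identification [9]. The rate $n^{-\alpha/(2\alpha+j)}$ is that of an integral over a submanifold of codimension $j$ [6]. In our problem the submanifolds and the measures on them are unknown, and they are determined by a Bellman equation. Our last lower bound uses moment matching [14], in a multiplicative form similar to that used in tolerant testing [5].

## 2 Preliminaries

The state space is the torus $\mathbb T^d$, and we identify functions on it with periodic functions on $\mathbb R^d$. The action set $\mathcal A$ is finite and $\gamma\in(0,1)$. The reward $r$ and the initial density $d_1$ are known. We observe $n$ i.i.d. tuples $(s,a,s')$, where $(s,a)$ has unknown density $\nu$ and $s'$ has unknown density $P(\cdot\mid s,a)$.

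Let $\mathcal U_\delta(P)$ be the set of Borel kernels $U$ satisfying
$$W_2\big(U(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le\delta\quad\text{for all }s,a.$$
Policies are stationary, Borel and possibly randomized. Write $J(\pi,U)=(1-\gamma)\mathbb E_{\pi,U}\sum_{i\ge1}\gamma^{i-1}r(s_i,a_i)$. The robust value, optimal robust value and regret are
$$\theta^\pi(P)=\inf_{U\in\mathcal U_\delta(P)}J(\pi,U),\qquad\theta^\star(P)=\sup_\pi\theta^\pi(P),\qquad\mathrm{Reg}_P(\pi)=\theta^\star(P)-\theta^\pi(P).$$

**Statistical Model.** Fix a central instance $(\nu_0,P_0)$. Let $Q_0$ and $V_0=\max_aQ_0(\cdot,a)$ be its *non-robust* optimal value functions.

**Assumption 1 (Smoothness and coverage).** For some $\alpha>d+2$ and every $a$, the functions $r(\cdot,a)$, $\nu_0(\cdot,a)$ and $P_0(\cdot\mid\cdot,a)$ belong to the Hölder class $C^\alpha$. The densities $\nu_0$, $P_0$ and $d_1$ are bounded above and away from zero.

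**Assumption 2 (Transversal ties).** At each state $x$, the gradients $\nabla Q_0(x,a)$ of the optimal actions are affinely independent. Also, $V_0$ is not constant.

Let $k+1$ be the largest number of optimal actions at one state. Then $k\le\min(|\mathcal A|-1,d)$. By connectedness, $k=0$ only if a single action is optimal everywhere. If $k\ge1$, affine independence already forces $V_0$ to be nonconstant.

Affine independence is generic. By Sard's theorem it holds after adding almost any constants $c_a$ to the functions $Q_0(\cdot,a)$. The resulting function $q$ is the optimal $Q$-function for the nearby reward $q-\gamma P_0\max_aq$.

Our model $\mathcal P$ consists of all $(\nu,P)$ within distance $\eta$ of $(\nu_0,P_0)$ in $C^\alpha$.

*Throughout, Assumptions 1 and 2 hold, $0<\eta\le\eta_0$, $0<\delta\le\delta_0$ and $n\ge n_0$.* The constants $\eta_0$ and $\delta_0$ depend only on the central instance, including $r,d_1,\gamma,\alpha$. The threshold $n_0$ and the constants in $\lesssim$ and $\asymp$ may also depend on $\eta$. None depends on $n$, $P$ or $\delta$, except as stated in Theorem 5.

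**Worst-Case Means and Moreau Envelopes.** For a function $v$ and a density $p$, define
$$R(v,p)=\inf_{u:\,W_2(u,p)\le\delta}\int v\,du,\qquad v^t(y)=\inf_x\Big\{v(x)+\frac{|x-y|^2}{2t}\Big\}.$$

**Notations.** We write $Pf(s,a)=\int f(y)P(y\mid s,a)\,dy$ and $q_a=q(\cdot,a)$. For a distribution $\mu$ on $\mathcal A$, we write $\mu\cdot q(x)=\sum_a\mu_aq_a(x)$. Norms of action-indexed functions are maximized over actions, and $|E|$ is the volume of a set of states. The kernel $K$ is Lipschitz, is supported in the unit ball, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. We put $K_h=h^{-d}K(\cdot/h)$.

### 2.1 Background: Non-robust Inference and Learning

Under Assumption 2, the states where two actions are within $u$ of optimal have volume $O(u)$. Without shifts, visitation measures have bounded densities. A greedy policy whose $Q$-function has error $u$ therefore loses $O(u)$ on an $O(u)$ fraction of steps, and its regret is $O(u^2)$ [1, 11]. This loss is negligible when $u=o(n^{-1/4})$, so one can infer the optimal value by evaluating a learned policy. Visitation densities also stay bounded under the shifts of [2]. This is the step that fails for Wasserstein shifts.

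## 3 Robust $Q$-Function Estimation with Fitted $Q$-Iteration

### 3.1 Identification of the Optimal Robust $Q$-Function

**Lemma 1.** For each $P$ in the model, the equation
$$Q(s,a)=r(s,a)+\gamma R\big(V,P(\cdot\mid s,a)\big),\qquad V=\max_aQ_a,$$
has a unique bounded solution. It has the following properties.

1. $\theta^\star(P)=(1-\gamma)\int Vd_1$, and every greedy policy attains this value.
2. $\|Q-Q_0\|_{C^{1,1}}\lesssim\|P-P_0\|_{C^\alpha}+\delta$.
3. $R(V,P(\cdot\mid s,a))=\max_{t>0}\{PV^t(s,a)-\delta^2/(2t)\}$. The maximum is attained at some $t(s,a)\asymp\delta$ that is $O(\delta)$-Lipschitz in $s$.

The dual variable $t(s,a)$ plays the role of the quantile nuisance in [2].

### 3.2 Estimating the Robust $Q$-Function

Lemma 1 gives only $C^{1,1}$ regularity for $Q$. For each fixed $t$, however, $Pv^t$ is $C^\alpha$ whenever $v$ is bounded. We therefore regress first and maximize over $t$ afterwards.

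> **Algorithm 1: Robust fitted $Q$-iteration.**
> 1. Split the data into $\lceil\log n/\log(1/\gamma)\rceil$ equal blocks. Set $\hat q=0$.
> 2. For each block in turn, put $\hat v=\max_a\hat q_a$. For every $t$ with $\delta^2/(2t)\in\{1/n,2/n,\dots,1\}$, compute a kernel regression $\hat F_t(s,a)$ of $\hat v^t(s')$ on that block (Appendix C). Replace $\hat q$ by $r+\gamma\max_t\{\hat F_t-\delta^2/(2t)\}$, clipped to $\pm\|r\|_\infty/(1-\gamma)$.
> 3. Output $\hat q$ and a policy $\hat\pi$ that is greedy for it.

**Theorem 1.** Let $\bar e_n=(\log^2n/n)^{\alpha/(2\alpha+d)}$. Uniformly over $\mathcal P$ and $\delta\le\delta_0$, Algorithm 1 satisfies $\|\hat q-Q\|_\infty\lesssim\bar e_n$ with probability at least $1-1/n$, and
$$\mathbb E\,\mathrm{Reg}_P(\hat\pi)\lesssim\bar e_n^2+\delta\bar e_n.$$

The first term is the usual fast rate. Section 6 shows that both terms are necessary when $k\ge1$.

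## 4 The Robust Visitation Measure

**Identification of the worst-case kernel.** At $(s,a)$, the adversary takes the nominal next state $y$ and moves it to the point $x=T(y)$ that attains $V^{t(s,a)}(y)$. This point is characterized by
$$y=x+t(s,a)\sum_{a'}\mu_{a'}(y)\nabla Q_{a'}(x),$$
where $\mu(y)$ is a uniquely determined distribution on the actions that are optimal at $x$ (Appendix A). If $j+1$ actions tie at $x$, an entire $j$-dimensional simplex of nominal states is sent to $x$.

**Identification of the visitation measure.** Define a Markov kernel on state-action pairs by
$$Mg(s,a)=\int\mu(y)\cdot g(T(y))\,P(y\mid s,a)\,dy,$$
where $T$ and $\mu$ use $t(s,a)$. Let $\iota$ be the law of $s_1\sim d_1$ paired with its greedy action. The robust visitation measure $m$ is the solution of
$$m=(1-\gamma)\iota+\gamma\,mM.$$
Let $Z_j$ be the set of states at which exactly $j+1$ actions maximize $Q$. Let $m_j$ be the restriction of $m$ to $Z_j\times\mathcal A$.

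**Lemma 2.** We have $m=m_0+\dots+m_k$, and $|Z_j|=0$ for $j\ge1$. For each $j\le k$ and each ball $B$ of radius $h$,
$$m_j(\mathbb T^d\times\mathcal A)\asymp\delta^j,\qquad m_j(B\times\mathcal A)\lesssim(\delta+h)^jh^{d-j}.$$

Hence $dm/d\nu$ does not exist when $k\ge1$, however small $\delta$ is. Note also that $\mu$ is not a policy. It depends on $y$, which the agent does not see.

## 5 Orthogonal and Minimax Estimator for the Optimal Robust Value

Although $m$ is singular, it still represents the derivative of the value. Put $f_{x,a}=V^{t(x,a)}$.

**Theorem 2 (Second-order expansion).** Let $P,P'$ be in the model, and let $m',f'$ be computed under $P'$. Uniformly in $\delta\le\delta_0$,
$$\theta^\star(P)-\theta^\star(P')=\gamma\int\big[(P-P')f'_{x,a}\big](x,a)\,m'(dx,da)+O\big(\|P-P'\|_{C^1}^2\big).$$

We estimate the linear term by smoothing each $m_j$ at its own bandwidth.

> **Algorithm 2: Orthogonal estimator for $\theta^\star$, with tuning parameter $N\ge n$.**
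> 1. On the first half of the data, compute a kernel estimate of the density of $(s,a,s')$. From a finite $1/n$-net of $\mathcal P$ in supremum norm, choose the pair $(\hat\nu,\hat P)$ whose product is closest to this estimate in supremum norm.
> 2. Under $\hat P$, compute $\theta^\star(\hat P)$, $\hat f$ and $\hat m_0,\dots,\hat m_k$. Put $h_j=N^{-1/(2\alpha+j)}$ and
> $$\psi(s,a,s')=\frac{\gamma}{\hat\nu(s,a)}\sum_{j=0}^k\int K_{h_j}(x-s)\big\{\hat f_{x,a}(s')-\hat P\hat f_{x,a}(s,a)\big\}\,\hat m_j(dx,a).$$
> 3. Output $\hat\theta=\theta^\star(\hat P)+\bar\psi$, where $\bar\psi$ is the mean of $\psi$ on the second half. Also output the usual standard error $\widehat{\mathrm{se}}$ of this mean.

The dual variable in $\hat f_{x,a}$ is evaluated at the integration point $x$ and not at the observed state $s$. The smoothing bias is therefore governed by the smoothness of $P$, even though $t$ is only known to be Lipschitz.

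### 5.1 Theoretical Guarantees of the Orthogonal Estimator

**Theorem 3 (Minimax rate and normality).**

1. Uniformly in $\delta\le\delta_0$,
$$\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E|\tilde\theta-\theta^\star(P)|\asymp\rho_n(\delta)=\sum_{j=0}^k\delta^jn^{-\alpha/(2\alpha+j)},$$
where the infimum is over all estimators. Algorithm 2 with $N=n$ attains this rate.
2. Let $N=n\ell_n$, where $\ell_n\to\infty$ and $1\le\ell_n\le\log n$. Along every sequence of instances in $\mathcal P$ and radii in $(0,\delta_0]$,
$$\frac{\hat\theta-\theta^\star(P)}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),\qquad\widehat{\mathrm{se}}=O_p\big(\sqrt{\ell_n}\,\rho_n(\delta)\big).$$

For fixed $\delta$ the rate is $n^{-\alpha/(2\alpha+k)}$. It is the rate of pointwise regression in dimension $k$, so the number of tied actions takes the place of the state dimension. The $j$th term of $\rho_n$, for $j\ge1$, is $O(n^{-1/2})$ exactly when $\delta=O(n^{-1/(4\alpha+2j)})$. The case $j=1$ is the most restrictive and gives the threshold stated in the introduction.

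## 6 Limits of Policy Learning and Policy Evaluation

Theorem 2 shows that an error $\Delta$ in the $Q$-function affects the optimal value through $\mu(y)\cdot\Delta(x)$. A policy instead responds through $\pi(x)\cdot\Delta(x)$. At a tie, $\mu(y)$ ranges over a whole simplex while $\pi(x)$ is a single point. The adversary can exploit this mismatch at first order.

**Theorem 4 (Regret).** Let $k\ge1$. Uniformly in $\delta\le\delta_0$, every rule that maps the data to a stationary randomized policy $\hat\pi$ satisfies
$$\sup_{\mathcal P}\mathbb E\,\mathrm{Reg}_P(\hat\pi)\gtrsim e_n^2+\delta e_n.$$

**Theorem 5 (Evaluation of a given policy).** Let $k\ge1$ and $d\ge2$, and fix $\delta\le\delta_0$. Let $\pi^\star$ be any policy that is greedy for the robust $Q$-function of $P_0$. Even when $\pi^\star$ is known,
$$\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E|\tilde\theta-\theta^{\pi^\star}(P)|\gtrsim\frac{e_n}{\log^4n}.$$
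Here the constant and $n_0$ may depend on $\delta$.

**Comparing the three rates.** Take two actions, each optimal somewhere, with $d\ge2$ and a fixed $\delta\le\delta_0$. The optimal robust value can be estimated at rate $n^{-\alpha/(2\alpha+1)}$. Learning a policy and evaluating $\pi^\star$ both incur error at least $n^{-\alpha/(2\alpha+d)}$, up to logarithms. The reduction in Section 2.1 therefore loses a polynomial factor. Even the exact value of a learned policy is too far from $\theta^\star$.

## 7 Conclusion

Near smooth, fully covered MDPs with transversal ties, small $W_2$ shifts concentrate the worst-case environment on decision boundaries. This determines the minimax rate for the optimal robust value and, up to logarithms, the minimax regret. It also rules out a general Wasserstein analogue of the $\sqrt n$ evaluation theorem of [2]. Wald inference on the optimal value remains possible at nearly the minimax rate. We have not treated large radii, other Wasserstein orders, $\alpha\le d+2$, or computational cost.

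# Appendices

## A Geometry of the Worst-Case Transitions

Let $\mathcal Q=\{q:\|q-Q_0\|_{C^{1,1}}\le\eta_1\}$. We first choose $\eta_1$ small, and then choose $\eta_0$ and $\delta_0$. For $q\in\mathcal Q$, put $v=\max_aq_a$ and
$$\mathcal A_q(x,u)=\{a:q_a(x)\ge v(x)-u\},\qquad E_j(u)=\{x:\#\mathcal A_q(x,u)\ge j+1\}.$$
Define $Z_j$ from $q$ as in Section 4. The letters $p,p'$ denote next-state densities from the model, which are bounded above and below. All bounds are uniform over $\mathcal Q$.

### A.1 Consequences of Transversality

**(G1)** There is $u_0>0$ such that $\#\mathcal A_q(x,u_0)\le k+1$ and
$$\Big|\sum_az_a\nabla q_a(x)\Big|\gtrsim|z|\quad\text{whenever }\sum_az_a=0\text{ and }\operatorname{supp}z\subset\mathcal A_q(x,u_0).$$
For $Q_0$, with $2u_0$ in place of $u_0$, this follows from Assumption 2 and compactness. It passes to $\mathcal Q$ when $\eta_1$ is small.

**(G2)** We have $|E_j(u)|\lesssim u^j$. It suffices to consider $u\le u_0$ and a fixed set of $j+1$ actions. Take a point where all of them are within $u$ of optimal. By (G1), their $j$ differences can be completed by $d-j$ coordinates to a map that is uniformly bi-Lipschitz on a ball of fixed radius. In this ball, the set where the differences are at most $u$ in absolute value has volume $O(u^j)$. Boundedly many such balls suffice.

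**(G3)** Choose $x_0$ with optimal actions $a_0,\dots,a_k$ under $Q_0$. For a suitable linear map $A:\mathbb R^d\to\mathbb R^{d-k}$, the map
$$\chi(x)=\big(q_{a_0}(x)-q_{a_1}(x),\dots,q_{a_0}(x)-q_{a_k}(x),A(x-x_0)\big)$$
is uniformly bi-Lipschitz on a small ball about $x_0$, and its image contains a fixed cube $(-c_0,c_0)^d$. This is the inverse function theorem, with $\eta_1$ small. All other actions are suboptimal by a fixed amount on the ball. For $j\le k$ and $\zeta\in(0,c_0)^{d-j}$, the optimal actions at $x(\zeta)=\chi^{-1}(0,\zeta)$ are exactly $a_0,\dots,a_j$.

**(G4)** There is a fixed ball $B_0$ on a neighborhood of which one action $a$ is uniquely optimal and $|\nabla q_a|\gtrsim1$. Indeed, $V_0$ is Lipschitz and nonconstant, and its ties form a closed null set.

### A.2 The Proximal Map

For small $t$, each function $x\mapsto q_a(x)+|x-y|^2/(2t)$ is strongly convex on $\mathbb R^d$ with modulus $1/(2t)$. Their maximum has a unique minimizer $x=T(y)$. It is characterized by
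$$y=x+t\sum_a\mu_a\nabla q_a(x)\quad\text{for some distribution }\mu\text{ on }\mathcal A_q(x,0).\tag{1}$$
By (G1), $\mu=\mu(y)$ is unique. Strong convexity and (1) give, for all $x$,
$$v(x)+\frac{|x-y|^2}{2t}\ \ge\ \mu(y)\cdot q(x)+\frac{|x-y|^2}{2t}\ \ge\ v^t(y)+\frac{|x-T(y)|^2}{4t}.\tag{2}$$
Adding (2) for $(y,x)=(y_1,T(y_2))$ and $(y_2,T(y_1))$ shows that $T$ is 2-Lipschitz.

Let $D(t)=\int|y-T(y)|^2p(y)\,dy$. By (1) and (G4), $|y-T(y)|\lesssim t$ everywhere and $|y-T(y)|\gtrsim t$ on $B_0$. Thus $D(t)\asymp t^2$. Fix $C_1$ so that always
$$D(2\delta/C_1)<\delta^2<D(C_1\delta/2),$$
and put $I_\delta=[\delta/C_1,C_1\delta]$. The displacement bound, and substitution of one minimizer into the other problem, give
$$\|v^t-v\|_\infty\lesssim\delta,\qquad\|v^t-v^{t'}\|_\infty\lesssim|t-t'|\qquad(t,t'\in I_\delta).\tag{3}$$

**Lemma 3 (Mass of ties).** Let $t\in I_\delta$ and $j\le k$. Then $|T^{-1}Z_j|\asymp\delta^j$, and $|T^{-1}(Z_j\cap B)|\lesssim(\delta+h)^jh^{d-j}$ for each ball $B$ of radius $h$. For each Borel $\Psi\ge0$,
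$$\int\Psi(T(y),\mu(y))\,dy\gtrsim\delta^j\int_{(0,c_0)^{d-j}}\int\Psi(x(\zeta),\mu)\,d\mu\,d\zeta,\tag{4}$$
where $d\mu$ is the uniform law on distributions over $a_0,\dots,a_j$.

*Proof.* We have $T^{-1}Z_j\subset E_j(C\delta)$, so (G2) gives the upper bound on its volume.

Let $B$ have center $x$. By (1), each $y\in T^{-1}(Z_j\cap B)$ lies within $Ch$ of a set $x+t\operatorname{conv}\{\nabla q_a(x)\}$, where $a$ ranges over some $j+1$ actions. Each such set has dimension at most $j$ and diameter $O(\delta)$. This gives the bound for balls.

For (4), consider the points $y=x(\zeta)+t\sum_{i\le j}\mu_{a_i}\nabla q_{a_i}(x(\zeta))$. By (1), they satisfy $T(y)=x(\zeta)$ and $\mu(y)=\mu$. For two such points, $|\zeta-\zeta'|\lesssim|y-y'|$ because $T$ and $\chi$ are Lipschitz. Subtracting their equations and using (G1) gives $t|\mu-\mu'|\lesssim|y-y'|$. Hence $y\mapsto(\zeta,t\mu_{a_1},\dots,t\mu_{a_j})$ is a Lipschitz bijection onto the product of the cube and a simplex of side $t$. A Lipschitz map increases volume by at most a constant factor, which proves (4). Taking $\Psi=\mathbf 1_{Z_j}$ gives the remaining lower bound. ∎

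**Lemma 4 (Stability).** Let $q,q'\in\mathcal Q$ and $t,t'\in I_\delta$ satisfy $\|q-q'\|_{C^1}+|t-t'|/\delta\le\varepsilon$. Then
$$\int|\mu-\mu'|\,dy\lesssim\varepsilon,\qquad\int|T-T'|\,dy\lesssim\delta\varepsilon.$$

*Proof.* Fix $y$. Put $x=T(y)$, $x'=T'(y)$, $\xi=x'-x$, $z=\mu'-\mu$ and $b=\sum_az_a\nabla q_a(x)$. Then $|\xi|\lesssim\delta$. For small $\eta_1$ and $\delta_0$, the vector $z$ is supported on $\mathcal A_q(x,u_0)$, so $|b|\asymp|z|$.

Subtracting the two versions of (1) gives
$$\xi=-tb+O(\delta|\xi|+\delta\varepsilon),\quad\text{and hence}\quad|\xi|\lesssim\delta(|z|+\varepsilon).\tag{5}$$
The weights are supported on optimal actions, so $z\cdot q(x)\le0\le z\cdot q'(x')$. Taylor expansion gives $b\cdot\xi\ge-C|z|(\varepsilon+|\xi|^2)$. Combining this with (5) and $|\xi|\lesssim\delta$,
$$\delta|z|^2\lesssim|z|(\varepsilon+\delta|\xi|)\lesssim|z|(\varepsilon+\delta^2|z|).$$
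For small $\delta_0$, it follows that $|z|\lesssim\min(1,\varepsilon/\delta)$.

If $z\ne0$, the two supports together contain at least two actions, so $y\in E_1(C(\delta+\varepsilon))$. By (G2),
$$\int|z|\,dy\lesssim\min(1,\varepsilon/\delta)(\delta+\varepsilon)\lesssim\varepsilon.$$
Integrating (5) gives the second claim. ∎

**Lemma 5 (The one-step problem).** The equation $D(t)=\delta^2$ has a unique solution $t(q,p)\in I_\delta$. It maximizes
$$F_{q,p}(t)=\int v^tp-\frac{\delta^2}{2t}$$
over $t>0$. The maximum equals $R(v,p)$, which is attained by the law of $T(y)$ for $y\sim p$. Moreover,
$$|t(q,p)-t(q',p')|\lesssim\delta\big(\|q-q'\|_{C^1}+\|p-p'\|_\infty\big).\tag{6}$$

*Proof.* Adding the optimality inequalities for two values of $t$ shows that $|y-T(y)|$ is nondecreasing in $t$. On $B_0$ it equals $t|\nabla q_a(T(y))|$, and (1) shows that $T(y)$ is Lipschitz in $t$ there. For small $\delta_0$, it therefore increases at a rate bounded below on $B_0$. Together with Lemma 4, this gives
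$$D(t')-D(t)\asymp\delta(t'-t)\qquad(t<t'\text{ in }I_\delta).\tag{7}$$
So the root exists and is unique. By Lemma 4, changing $(q,p)$ changes $D(t)$ by $O(\delta^2)(\|q-q'\|_{C^1}+\|p-p'\|_\infty)$. Now (7) gives (6).

Any coupling with $y\sim p$ and $\mathbb E|x-y|^2\le\delta^2$ satisfies $\mathbb Ev(x)\ge F_{q,p}(t)$ for every $t>0$. Equality holds for $t=t(q,p)$ and $x=T(y)$. ∎

## B Proofs for Identification Results

**Proof of Lemma 1.** Fix $q\in\mathcal Q$ and $a$. Write $p_s=P(\cdot\mid s,a)$, $t_s=t(q,p_s)$ and $H(s)=R(v,p_s)-\int vp_s$. By Lemma 5, $H(s')-H(s)$ lies between
$$\int(v^{t_s}-v)(p_{s'}-p_s)\quad\text{and}\quad\int(v^{t_{s'}}-v)(p_{s'}-p_s).$$
By (3) and (6), it follows that
$$\nabla H(s)=\int(v^{t_s}-v)\nabla_sp_s,\qquad\|H\|_{C^{1,1}}\lesssim\delta.\tag{8}$$

Let $\mathcal Tq=r+\gamma R(v,P)$ and $\kappa=\|P-P_0\|_{C^\alpha}+\delta$. Since
$$\mathcal Tq-Q_0=\gamma\{H+(P-P_0)v+P_0(v-V_0)\},$$
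we have
$$\|\mathcal Tq-Q_0\|_\infty\le C\kappa+\gamma\|q-Q_0\|_\infty,\qquad\|\mathcal Tq-Q_0\|_{C^{1,1}}\lesssim\kappa+\|q-Q_0\|_\infty.$$
For small $\eta_0$ and $\delta_0$, the operator $\mathcal T$ thus preserves $\{q\in\mathcal Q:\|q-Q_0\|_\infty\le C\kappa/(1-\gamma)\}$. This set is closed under uniform limits, and $\mathcal T$ is a $\gamma$-contraction. Existence, uniqueness and part 2 follow. Part 3 is Lemma 5.

For a policy $\pi$, let $W(x)=\pi(x)\cdot Q(x)$ and $G=V-W\ge0$. Let $d^{\pi,U}$ be the normalized discounted state-action visitation measure. Telescoping the Bellman equation gives
$$(1-\gamma)\int Vd_1-J(\pi,U)=(1-\gamma)\int Gd_1+\gamma\,\mathbb E_{d^{\pi,U}}\Big[R\big(V,P(\cdot\mid s,a)\big)-\int W\,dU(\cdot\mid s,a)\Big].\tag{9}$$
For greedy $\pi$, the right side is nonpositive for every feasible $U$. For the kernel of Lemma 5, it is nonnegative for every $\pi$. This proves part 1. ∎

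**Proof of Lemma 2.** By (G1) and (G2), at most $k+1$ actions tie and the tie sets are null. The measure $\iota$ has a bounded density and is carried by $Z_0$. Since $P$ is bounded above and below, Lemma 3 gives the stated mass and ball bounds for every row of $M$. They pass to $m=(1-\gamma)\iota+\gamma mM$. ∎

## C Proofs for Robust Fitted $Q$-Iteration

**Kernel bounds.** We use two standard facts. First, Taylor's theorem gives $\|K_h*g-g\|_\infty\lesssim h^\alpha\|g\|_{C^\alpha}$ [20].

Second, let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $Y$ bounded and $X$ having a bounded density $p_X$ on $\mathbb T^{d'}$. Suppose $g=p_X\,\mathbb E[Y\mid X=\cdot]$ is bounded in $C^\alpha$. For $h=(\log n/n)^{1/(2\alpha+d')}$ and a kernel as above in dimension $d'$,
$$\Big\|\frac1n\sum_iY_iK_h(\cdot-X_i)-g\Big\|_\infty\lesssim h^\alpha\quad\text{with probability at least }1-n^{-4}.\tag{10}$$
This follows from the first fact, Bernstein's inequality on a polynomially fine grid, and the Lipschitz property of $K$.

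The regression $\hat F_t(\cdot,a)$ is the ratio of two such averages on a block. Their responses are $\hat v^t(s_i')\mathbf 1\{a_i=a\}$ and $\mathbf 1\{a_i=a\}$. We set the ratio to zero where its denominator vanishes.

**A regret inequality.** Take a feasible coupling $(y,x)$ at $(s,a)$, and put $t=t(s,a)$. By Lemma 1 and (2),
$$R\big(V,P(\cdot\mid s,a)\big)-\mathbb EW(x)\le\mathbb E\Big[G(x)-\frac{|x-T(y)|^2}{4t}\Big].$$
Thus (9) implies
$$\mathrm{Reg}_P(\pi)\lesssim\int G+\sup_{t\in I_\delta}\int\sup_x\Big\{G(x)-\frac{|x-T(y)|^2}{4t}\Big\}\,dy.\tag{11}$$

**Proof of Theorem 1.** The optimal $t$ satisfies $\delta^2/(2t)\le1$ for small $\delta_0$. Rounding this quantity up to the grid increases $V^t$ and raises the penalty by at most $1/n$. The population update restricted to the grid is therefore a $\gamma$-contraction that moves $Q$ by at most $1/n$.

Condition on the earlier blocks and apply (10). A union bound shows that, with probability at least $1-1/n$, all regressions have uniform error $O(\bar e_n)$. Clipping cannot increase the distance to $Q$. Iterating the contraction gives $\|\hat q-Q\|_\infty\le e$ with $e\asymp\bar e_n$.

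On this event, the greedy policy has $G\le2e\,\mathbf 1_{E_1(2e)}$. The last integrand in (11) is at most $2e$. It vanishes unless $T(y)$ is within $\sqrt{8te}\lesssim\delta+e$ of $E_1(2e)$, which forces $y\in E_1(C(\delta+e))$. By (G2), the regret is $O(e(e+\delta))$. The complementary event contributes $O(1/n)=O(\bar e_n^2)$. ∎

## D Proofs for the Orthogonal Estimator

### D.1 Proof of Theorem 2

Put $\varepsilon=\|P-P'\|_{C^1}$ and $\Delta=Q-Q'$. The dual formula and contraction give $\|\Delta\|_\infty\lesssim\varepsilon$. By (8), $\nabla Q=\nabla r+\gamma\int V^{t(s,a)}\nabla_sP$. Hence (3) and (6) give $\|\nabla\Delta\|_\infty\lesssim\varepsilon+\delta\|\Delta\|_{C^1}$. For small $\delta_0$, we conclude that
$$\|\Delta\|_{C^1}\lesssim\varepsilon,\qquad\|t-t'\|_\infty\lesssim\delta\varepsilon.\tag{12}$$

Fix $(s,a)$, with next-state densities $p,p'$ and maximizers $t,t'$. The number $\Delta(s,a)/\gamma$ lies between the values at $\tau=t'$ and $\tau=t$ of
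$$F_{Q,p}(\tau)-F_{Q',p'}(\tau)=\int(V^\tau-V'^\tau)\,p+\int V'^\tau(p-p').$$
By (3) and (12), the second integral is $\int f'_{s,a}(p-p')+O(\varepsilon^2)$.

For the first integral, let $(x,\mu)$ and $(x',\mu')$ solve (1) for $Q$ and $Q'$ at the same $y$ and $\tau$. Applying (2) to each function gives
$$\mu'\cdot\Delta(x)\le V^\tau(y)-V'^\tau(y)\le\mu\cdot\Delta(x').$$
Both bounds equal $\mu'\cdot\Delta(x')+O(\varepsilon)(|x-x'|+|\mu-\mu'|)$. By Lemma 4, the error integrates to $O(\varepsilon^2)$. The same lemma lets us replace $\tau$ by $t'$ at cost $O(\varepsilon^2)$, and replacing $p$ by $p'$ has the same cost. Therefore, uniformly in $(s,a)$,
$$\Delta(s,a)=\gamma\big[(P-P')f'_{s,a}\big](s,a)+\gamma M'\Delta(s,a)+O(\varepsilon^2).\tag{13}$$

The greedy actions of $Q$ and $Q'$ agree outside a set of volume $O(\varepsilon)$, by (G2). Hence $\int(V-V')d_1=\int\Delta\,d\iota'+O(\varepsilon^2)$. Integrate (13) against $m'$ and use $m'(I-\gamma M')=(1-\gamma)\iota'$ to finish. ∎

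### D.2 Proof of the Upper Bound in Theorem 3

Let $\varepsilon=\|\hat P-P\|_{C^1}+\|\hat\nu-\nu\|_\infty$. Apply (10) in dimension $2d$. Projection onto the net at most doubles the error, up to $O(1/n)$. Marginalizing and dividing give the same uniform rate for $\hat\nu$ and $\hat P$. The interpolation inequality $\|g\|_{C^1}\lesssim\|g\|_\infty^{1-1/\alpha}\|g\|_{C^\alpha}^{1/\alpha}$ then gives
$$\mathbb E\varepsilon^2\lesssim(\log n/n)^{(\alpha-1)/(\alpha+d)}=o(n^{-1/2}),\tag{14}$$
because $\alpha>d+2$.

Condition on the first half of the data. For fixed $(x,a)$, let $H_{x,a}(s)=[(P-\hat P)\hat f_{x,a}](s,a)$. This function has $C^\alpha$ norm $O(1)$ and supremum $O(\varepsilon)$. We have
$$\mathbb E\psi=\gamma\sum_{j,a}\iint K_{h_j}(x-s)\frac{\nu(s,a)}{\hat\nu(s,a)}H_{x,a}(s)\,ds\,\hat m_j(dx,a).$$
Replacing the ratio by one costs $O(\varepsilon^2)$. By Lemma 2, replacing each convolution by $H_{x,a}(x)$ costs $O(\sum_j\delta^jh_j^\alpha)=O(\rho_N)$. Theorem 2 yields
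$$|\theta^\star(\hat P)+\mathbb E\psi-\theta^\star(P)|\lesssim\rho_N+\varepsilon^2.\tag{15}$$

Let $\bar\omega(s,a)=\sum_j\int|K_{h_j}(x-s)|\,\hat m_j(dx,a)$, so that $|\psi|\lesssim\bar\omega$. By Lemma 2, its $j$th term has integral $O(\delta^j)$ and supremum $O((1+\delta/h_j)^j)$. Thus
$$\|\bar\omega\|_\infty\lesssim\sum_j\delta^jh_j^{-j},\qquad\|\bar\omega\|_2\lesssim\sum_j\delta^jh_j^{-j/2}=\sqrt N\rho_N.\tag{16}$$
For $N=n$, the conditional standard deviation of $\hat\theta$ is therefore $O(\rho_n)$. Combine this with (14), (15) and $\rho_n\ge n^{-1/2}$. ∎

### D.3 Proof of the Lower Bound in Theorem 3

For every $P$ in the model, there is a function $g\ge0$ such that
$$\|g\|_{C^\alpha}\lesssim1,\qquad\|g\|_2\lesssim n^{-1/2},\qquad\|g\|_{C^1}^2=o(n^{-1/2}),\qquad\int g\,dm\gtrsim\rho_n.\tag{17}$$
To construct it, let $j$ index the largest term of $\rho_n$ and put $h=n^{-1/(2\alpha+j)}$. Take the indicator of the $h$-neighborhood of $Z_j$, convolve it with a smooth probability density supported in a ball of radius $h$ (a fixed one, rescaled), and multiply by $h^\alpha$. The result equals $h^\alpha$ on $Z_j$, is supported in $E_j(Ch)$, and has $C^1$ norm $O(h^{\alpha-1})$. Now (G2) and Lemma 2 give (17).

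Since $V_0$ is not constant, we can fix a smooth $\varphi$ with $\int\varphi=0$ and $\int V_0\varphi=1$. Under $P_0$, Lemma 1 and (3) give
$$\int f_{x,a}\,\varphi=1+O(\delta).\tag{18}$$
Take $g$ for $P_0$, keep $\nu=\nu_0$, and set $P_1(y\mid s,a)=P_0(y\mid s,a)+b\,g(s)\varphi(y)$. For a small constant $b>0$, this instance lies in $\mathcal P$. Theorem 2, (17) and (18) give $\theta^\star(P_1)-\theta^\star(P_0)\gtrsim b\rho_n$.

The Kullback–Leibler divergence between the two samples is $O(nb^2\|g\|_2^2)=O(b^2)$. For small $b$, their total variation distance is at most $1/2$. Le Cam's two-point inequality [20] completes the proof. ∎

### D.4 Proof of Normality in Theorem 3

Condition on the first half, and let $\varsigma^2=\operatorname{Var}\psi$. Define $\omega$ as $\bar\omega$, but without the absolute values. Take $g$ from (17) for $\hat P$. Then
$$\sum_a\int\omega g=\int g\,d\hat m+O(\rho_N).$$
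Since $\rho_N\le\ell_n^{-\alpha/(2\alpha+d)}\rho_n=o(\rho_n)$, Cauchy–Schwarz gives $\|\omega\|_2\gtrsim\sqrt n\rho_n$.

By Lemma 1 and (3), $\|\hat f_{x,a}-\hat f_{s,a}\|_\infty\lesssim|x-s|$. Hence
$$\psi=\frac{\gamma\,\omega(s,a)}{\hat\nu(s,a)}\big\{\hat f_{s,a}(s')-\hat P\hat f_{s,a}(s,a)\big\}+O(h_k\bar\omega).$$
The conditional variance of $\hat f_{s,a}(s')$ is bounded below, because $\hat f$ is uniformly close to the nonconstant function $V_0$ and $P$ is bounded below. Also, (16) gives $h_k\|\bar\omega\|_2=o(\sqrt n\rho_n)$. Consequently,
$$\rho_n\lesssim\varsigma/\sqrt n\lesssim\sqrt{\ell_n}\,\rho_n.$$

By (16) again,
$$\|\psi\|_\infty\lesssim\ell_n\,n\sum_j\delta^jn^{-2\alpha/(2\alpha+j)}\le\ell_ne_n\,n\rho_n=o(\sqrt n\,\varsigma).$$
This gives the Lindeberg condition. By Chebyshev's inequality, it also shows that the ratio of the sample variance to $\varsigma^2$ tends to one in probability. These bounds are uniform in the first half of the data. Finally, (14) and (15) show that the bias is $o_p(\varsigma/\sqrt n)$. ∎

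## E Proofs for Policy Learning and Policy Evaluation

### E.1 Perturbing a Decision Boundary

In this appendix $Q,V,T,\mu,M$ refer to $P_0$ at radius $\delta$, and $\nu=\nu_0$. Put $h=n^{-1/(2\alpha+d)}$ and $\beta=bh^\alpha=be_n$, where $b\le1$ is a small positive constant.

Use (G3) with $j=1$. On the patch $\{x(\zeta):\zeta\in(c_0/4,c_0/2)^{d-1}\}$, choose $I\asymp h^{-(d-1)}$ centers $x_i=x(\zeta_i)$ of disjoint balls of radius $h$. If $d=1$, there is a single center. On these balls, all actions except $a_0$ and $a_1$ are suboptimal by a fixed amount. Let $O_i$ be a cube of side $ch$ about $\zeta_i$. For small $c$ and large $n$, the set $\chi^{-1}([-\beta,\beta]\times O_i)$ lies within $h/2$ of $x_i$.

Fix a smooth function $0\le\phi\le1$, supported in the unit ball and equal to one on the ball of radius $1/2$. With $\varphi$ as in (18), define for $\sigma\in[-1,1]^I$
$$g_\sigma(x)=\beta\sum_i\sigma_i\,\phi\Big(\frac{x-x_i}h\Big),\qquad P_\sigma(y\mid s,a)=P_0(y\mid s,a)+g_\sigma(s)\mathbf 1\{a=a_1\}\varphi(y).$$
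These instances lie in $\mathcal P$ for small $b$. A subscript $\sigma$ marks quantities computed under $P_\sigma$. Put $\bar\sigma=I^{-1}\sum_i|\sigma_i|$ and $\Delta=Q_\sigma-Q$.

By (12), some $\varepsilon\asymp\beta/h$ bounds the $C^1$ norms of $g_\sigma$, $P_\sigma-P_0$ and $\Delta$. Since $\alpha>3$, we have $\varepsilon^2\lesssim\beta h$. The balls meet only $Z_0$ and $Z_1$, so Lemma 3 gives
$$\int|g_\sigma(T(y))|\,dy\lesssim\beta(\delta+h)\bar\sigma\qquad(t\in I_\delta).\tag{19}$$
Solve (13), with $P'=P_0$, by its Neumann series. Use (18) for the first term and (19) for the others. This yields
$$\Delta_a(x)=\gamma g_\sigma(x)\mathbf 1\{a=a_1\}+O\big(\delta|g_\sigma(x)|+\beta\delta\bar\sigma+\beta h\big).\tag{20}$$

For a policy $\pi$, define its error in the $i$th ball by
$$\mathrm{err}_i(x)=\begin{cases}1-\pi(a_1\mid x),&\sigma_i\ge0,\\ \pi(a_1\mid x),&\sigma_i<0.\end{cases}$$
Let $w_i$ be the average of $\mathrm{err}_i(x(\zeta))^2$ over $\zeta\in O_i$.

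**Lemma 6.** There are constants $c,C>0$, independent of $b$, such that for every $\pi$ and $\sigma$,
$$\mathrm{Reg}_{P_\sigma}(\pi)\ge c\int G_\sigma+\delta\beta\Big\{\frac cI\sum_i|\sigma_i|w_i-C(\delta\bar\sigma+h)\Big\}.$$

*Proof.* We construct an adversary and apply (9). Fix $(s,a)$, let $p=P_\sigma(\cdot\mid s,a)$, and take $\tau\in I_\delta$. Compute $T,\mu$ and $T_\sigma$ at $\tau$. By (2) and the Lipschitz bound on $\Delta$,
$$V_\sigma^\tau(y)\ge V^\tau(y)+\mu(y)\cdot\Delta(T(y))-\tau\varepsilon^2.$$
Define
$$\Gamma_\tau(y)=\big(\mu(y)-\pi(T(y))\big)\cdot\Delta(T(y)).$$
Let $S_\tau(y)=T(y)$ if $\Gamma_\tau(y)>0$, and let $S_\tau(y)=T_\sigma(y)$ otherwise. In the first case use $W_\sigma\le V+\pi\cdot\Delta$, and in the second use $W_\sigma\le V_\sigma$. In both cases,
$$W_\sigma(S_\tau(y))+\frac{|S_\tau(y)-y|^2}{2\tau}\le V_\sigma^\tau(y)-\Gamma_\tau(y)_++\tau\varepsilon^2.\tag{21}$$

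We next meet the transport budget exactly. Let $\mathcal C(\tau)=\int|S_\tau(y)-y|^2p$. By Lemma 4, $|\mathcal C(\tau)-D_\sigma(\tau)|\lesssim\delta^2\varepsilon$. Put $\tau_\pm=t_\sigma(s,a)(1\pm C_2\varepsilon)$, which lie in $I_\delta$ for large $n$. For a large constant $C_2$, (7) gives
$$\mathcal C(\tau_-)<\delta^2<\mathcal C(\tau_+),\qquad|\mathcal C(\tau_\pm)-\delta^2|\lesssim\delta^2\varepsilon.$$
Mix the two maps with probabilities $\lambda_\pm$ chosen so that the mean cost is $\delta^2$. This defines a Borel kernel $U\in\mathcal U_\delta(P_\sigma)$. Since $|1/\tau_+-1/\tau_-|\lesssim\varepsilon/\delta$,
$$\sum_\pm\lambda_\pm\frac{\delta^2-\mathcal C(\tau_\pm)}{2\tau_\pm}=O(\delta\varepsilon^2).$$
Integrate (21) and use $F_{Q_\sigma,p}(\tau_\pm)\le R(V_\sigma,p)$ to obtain
$$R(V_\sigma,p)-\int W_\sigma\,dU(\cdot\mid s,a)\ge\inf_{\tau\in I_\delta}\int(\Gamma_\tau)_+\,p-C\delta\varepsilon^2.$$

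It remains to bound the last integral. At $x=x(\zeta)$ with $\zeta\in O_i$, write $u=\mu_{a_1}$. By (20), the leading term of $\Gamma_\tau$ is $\gamma\beta\sigma_i(u-\pi(a_1\mid x))$. Its positive part integrates over $u\in[0,1]$ to $\gamma\beta|\sigma_i|\,\mathrm{err}_i(x)^2/2$. Apply (4) with $j=1$, noting that each $O_i$ has measure of order $1/I$. The error in (20) contributes $O(\delta\beta(\delta\bar\sigma+h))$. The resulting bound is uniform in $(s,a)$, so (9) proves the lemma. ∎

### E.2 Proof of Theorem 4

Draw $\sigma$ uniformly from $\{-1,1\}^I$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $O(n\beta^2h^d)=O(b^2)$. For small $b$, the total variation distance is at most $1/2$. Every learned policy therefore has $\mathbb E\,\mathrm{err}_i(x)\ge1/4$ at each $x$. Jensen's inequality gives $\mathbb Ew_i\ge1/16$. For small $\delta_0$ and large $n$, the second term in Lemma 6 thus has expectation $\gtrsim\delta\beta$.

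For the first term, consider the slabs $\chi^{-1}([-\gamma\beta/4,\gamma\beta/4]\times O_i)$, whose total volume is of order $\beta$. On the $i$th slab, (20) gives $\sigma_i(Q_{\sigma,a_1}-Q_{\sigma,a_0})\ge\gamma\beta/2$. All other actions remain suboptimal by a fixed amount. Hence $G_\sigma\ge(\gamma\beta/2)\,\mathrm{err}_i$ there, and $\mathbb E\int G_\sigma\gtrsim\beta^2$.

The average regret is therefore $\gtrsim\beta^2+\delta\beta\asymp e_n^2+\delta e_n$. ∎

### E.3 Proof of Theorem 5

**Two priors.** Let $\Lambda\ge1$ and let $L\ge1$ be an integer. There are symmetric laws $\Pi_0,\Pi_1$ on $[-1,1]$, with equal moments through order $L$, such that
$$\mathbb E_{\Pi_1}|u|-\Lambda\,\mathbb E_{\Pi_0}|u|\ge\frac1{2\Lambda L^4}.\tag{22}$$
Indeed, by the minimax theorem, the maximum of the left side over pairs with matching moments is
$$\inf_{\deg\varpi\le L}\Big\{\max_{|u|\le1}\big(|u|-\varpi(u)\big)+\max_{|u|\le1}\big(\varpi(u)-\Lambda|u|\big)\Big\}.$$
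Suppose a polynomial gives a value $e<1$. After adding a constant and taking its even part, it satisfies $|u|-e\le\varpi(u)\le\Lambda|u|$. In particular, $\|\varpi\|_\infty\le\Lambda$, $\varpi(0)\le0$ and $\varpi'(0)=0$. Markov's inequality $\|\varpi'\|_\infty\le L^2\|\varpi\|_\infty$, applied twice, gives $|u|-e\le\Lambda L^4u^2/2$. Taking $u=1/(\Lambda L^4)$ shows that $e\ge1/(2\Lambda L^4)$. Symmetrizing the maximizing laws proves (22).

We take $L=\lceil\log_2n\rceil$ and choose the constant $\Lambda$ below. The coordinates $\sigma_i$ are drawn independently from $\Pi_0$ or from $\Pi_1$.

**The values are separated.** Put $\vartheta=h+I^{-1/2}$. Since $d\ge2$, it decays polynomially in $n$. By Theorem 2 and Lemma 2,
$$\theta^\star(P_\sigma)-\theta^\star(P_0)=\sum_ic_i\sigma_i+O(\beta h),\qquad|c_i|\lesssim\beta/I,$$
where the $c_i$ do not depend on $\sigma$. By symmetry, this difference is $O_p(\beta\vartheta)$ under both priors.

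The policy $\pi^\star$ is fixed, so the terms $|\sigma_i|w_i$ in Lemma 6 are independent. Symmetry and $z^2+(1-z)^2\ge1/2$ give $\mathbb E|\sigma_i|w_i\ge\mathbb E|\sigma_i|/4$. For small $\delta_0$, under $\Pi_1$,
$$\mathrm{Reg}_{P_\sigma}(\pi^\star)\ge c'\delta\beta\,\mathbb E_{\Pi_1}|u|-O_p(\beta\vartheta).$$

For an upper bound, recall that $\pi^\star$ is greedy for $Q$. By (20),
$$G_\sigma\le2\max_a|\Delta_a|\lesssim|g_\sigma|+\beta\bar\sigma+\beta h.$$
Apply (11) under $P_\sigma$. Since $g_\sigma$ is $\varepsilon$-Lipschitz,
$$\sup_x\Big\{C|g_\sigma(x)|-\frac{|x-T_\sigma(y)|^2}{4t}\Big\}\le C|g_\sigma(T_\sigma(y))|+C^2t\varepsilon^2.$$
Lemma 4 lets us replace $T_\sigma$ by $T$ at integrated cost $O(\varepsilon^2)$. Using (19) and $\int|g_\sigma|\lesssim\beta h$, we obtain, under $\Pi_0$,
$$\mathrm{Reg}_{P_\sigma}(\pi^\star)\le C'\beta\,\mathbb E_{\Pi_0}|u|+O_p(\beta\vartheta).$$

Choose $\Lambda=\max\{1,C'/(c'\delta)\}$, and recall that $\theta^{\pi^\star}=\theta^\star-\mathrm{Reg}(\pi^\star)$. By (22), there is a deterministic interval of length $\gtrsim\beta/L^4$ with the following property. With probability tending to one, $\theta^{\pi^\star}(P_\sigma)$ lies above it under $\Pi_0$ and below it under $\Pi_1$.

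**The samples are indistinguishable.** Condition on the observed state-action pairs, whose law does not depend on $\sigma$. Under either prior, the next states from different balls are independent. If the $i$th ball holds $n_i$ observations, their likelihood ratio against $P_0$ is
$$\prod_{l\le n_i}(1+\sigma_iz_l),$$
where, under $P_0$, the $z_l$ are independent, centered and bounded by $C\beta$.

Expand this product and average over each prior. The terms of degree at most $L$ agree, and distinct products of the $z_l$ are orthogonal. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most
$$4\sum_{j>L}\binom{n_i}{j}(C\beta)^{2j}.$$
We have $\mathbb E\binom{n_i}j\le(Cnh^d)^j/j!$ and $nh^d\beta^2=b^2$. For small $b$, the expectation of the last display is $O(4^{-L})$. Summing over balls, the total variation distance between the two mixtures is $O(I2^{-L})=o(1)$.

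Comparing any estimator with the midpoint of the separating interval gives a test between these mixtures. Under one of the priors, the estimator must therefore err by at least half the length of the interval with probability at least $1/2-o(1)$. Its maximum risk is thus $\gtrsim\beta/L^4\asymp e_n/\log^4n$. ∎
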